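# Sequential Estimation in Networks: A Counterexample and a Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Agents in a network estimate possibly overlapping sets of parameters, and one agent is sampled at a time. The main theorem of Sihag, Heydari, and Tajer (2018) asserts that, under their sampling policy, the number of samples times the estimation cost converges in probability to an explicit quantity $Q$. This assertion is false as stated. It fails for two agents observing one Gaussian mean, as does the optimality of the associated stopping rule. Under classical regularity conditions, and with estimators built from local posterior means, we show that it holds exactly when no parameter is shared. Under the same assumptions, we give a short, self-contained proof that it holds almost surely in every network, with the same policy and the same $Q$, once the cost is averaged over the local posteriors. Asymptotic pointwise optimality follows for the averaged cost. Under additional boundedness and moment assumptions, the original cost has the claimed limit in expectation.**

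## I. INTRODUCTION

Sensors that monitor a large system often see overlapping parts of it. When measurements are costly, a controller must choose which sensor to query and when to stop. Sensors that estimate a common quantity should also report similar values.

Sihag, Heydari, and Tajer [1] model these requirements by a cost $J$ that adds a disagreement penalty to the agents' conditional squared errors. Their Theorem 1 states that, under a randomized policy driven by maximum likelihood estimates, $tJ$ converges in probability to a function $Q$ of the parameters as the sample size $t$ grows. Weak asymptotic pointwise optimality is deduced from this limit. No proof is printed in [1], and we know of no later proof or correction.

**The statement cannot be proved at full strength, because it is false.** The disagreement penalty is not under an expectation, and after multiplication by $t$ it keeps fluctuating like a squared Gaussian variable. Section V gives a counterexample to the literal statement. Under the regularity conditions of Section IV, and with the local posterior means of Remark 1, we prove the following.

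- The claimed limit holds almost surely when no parameter is shared. It holds in every network for an averaged cost $\tilde J$, which equals $J$ in the absence of sharing (Theorem 1). Optimality for $\tilde J$ follows (Corollary 1).
- The claimed limit of $tJ$ fails whenever a parameter is shared (Theorem 2).
- Under additional boundedness and moment assumptions, it holds in expectation (Theorem 3).

Asymptotic pointwise optimality and the stopping rule used here are due to Bickel and Yahav [2]. Yohai [3] treats a choice among experiments with separate parameters. That work is the closest precedent for Theorem 1 and Corollary 1, and we claim no priority for the case without sharing. Experiments with common parameters are studied by Atia and Aeron [4], on whom [1] relies, and later in [5] and [6]. The difficulty examined here comes from a feature specific to [1], the penalty between different agents' estimates.

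Our proof is short because the sampling problem of [1] reduces to Neyman allocation [7], with each weight depending on the data of one agent. Posterior asymptotics are then needed only for a single i.i.d. sequence. The tools are classical. Passing limits from fixed i.i.d. sequences to an adaptive design follows [8] and [9]; see also [10]. Lemma 2 is Laplace's method, as in [11] and [12]. Corollary 1 uses the argument of [2], and Theorem 2 uses that of Anscombe [13]. All of these steps are proved below. We invoke no result of [1] or [4] and no Bernstein–von Mises theorem.

## II. MODEL AND FORMULATION

### A. Data Model

The parameters $\mathcal X=(X_j)_{j\in\mathcal M}$ are finitely many independent real random variables with densities. Agent $i\in\{1,\dots,K\}$ observes the nonempty subvector $\mathcal X_i=(X_j)_{j\in\mathcal I_i}$, which has prior density $\pi^i$ on a set $\Theta_i$. Let $\mathcal S_j$ be the set of agents observing $X_j$, and let $s_j\triangleq|\mathcal S_j|\ge1$. We call $X_j$ *shared* if $s_j\ge2$. We write $\mathbb P_x$ for the law given $\mathcal X=x$, and $x^i$ for the corresponding value of $\mathcal X_i$.

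Give each agent an infinite sequence $Z^i_1,Z^i_2,\dots$ of potential measurements. Under $\mathbb P_x$ these are all independent, and $Z^i_n$ has density $f_i(\cdot\mid x^i)$. At time $t$, a policy $\mu$ selects an agent $u(t)$ using the past and fresh randomization. That agent reveals its next unused measurement. This construction realizes the model of [1]. Let $n_i(t)$ count the selections of agent $i$ up to time $t$, let $\mathcal Y^i_t$ be its revealed data, and let $\mathcal U^t\triangleq(u(1),\dots,u(t))$.

Define $\ell^i_n(\theta)\triangleq\sum_{r\le n}\log f_i(Z^i_r\mid\theta)$. Let $\hat\theta^i(n)$ be a measurable maximizer of $\ell^i_n$, with a fixed default value if none exists. The *local posterior* has density proportional to $\pi^i e^{\ell^i_n}$. Denote its mean by $m^i(n)$ and its coordinate variances by $v^i_j(n)>0$, and set $e^i(n)\triangleq m^i(n)-\mathcal X_i$. At time $t$, an omitted argument is $n_i(t)$.

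### B. Problem Formulation

If agent $i$ estimates $X_j$ by $\hat X^i_j$, the cost in [1, (5)] is

$$J(t,\mu)\triangleq\sum_{j}\sum_{i\in\mathcal S_j}\mathbb E\big[(X_j-\hat X^i_j)^2\mid\mathcal Y^i_t,\mathcal U^t\big]+D_t,\qquad D_t\triangleq\frac12\sum_j\sum_{i,k\in\mathcal S_j}(\hat X^i_j-\hat X^k_j)^2. \tag{1}$$

Removing the expectations gives the realized loss

$$L_t\triangleq\sum_{j}\sum_{i\in\mathcal S_j}(X_j-\hat X^i_j)^2+D_t. \tag{2}$$

Each measurement incurs a further cost $c>0$.

## III. SEQUENTIAL DECISION RULES

### A. Estimator Design

Throughout, the estimates are those of [1, (9)], which solve

$$(1+s_j)\hat X^i_j=m^i_j+\sum_{l\in\mathcal S_j}\hat X^l_j,\qquad i\in\mathcal S_j. \tag{3}$$

**Remark 1.** In [1], the quantities $m^i_j$ are called local posterior means and are written as $\mathbb E[X_j\mid\mathcal Y^i_t,\mathcal U^t]$. The law of $\mathcal X_i$ given $(\mathcal Y^i_t,\mathcal U^t)$ is exactly our local posterior in the following two cases.

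1. *No parameter is shared.* The selection probabilities are functions of the history, so they cancel in Bayes' formula given the full history. That posterior factors into the local posteriors, and the tower property applies.
2. *The selection probabilities are deterministic.* Then $\mathcal U^t$ is independent of $\mathcal X$ and of all the $Z^i_n$. For the policy below, this holds whenever the Fisher information matrices are constant.

In other cases, $\mathcal U^t$ may carry information about other agents' data. We do not analyze estimators that exploit this information. The counterexample falls under case 2, so it does not depend on this convention.

Write the solution of (3) as $\hat X^i_j=\sum_{l\in\mathcal S_j}a^l_{ij}m^l_j$. Let $I_i(\theta)\triangleq-\mathbb E_\theta[\nabla^2\log f_i(Z^i_1\mid\theta)]$, assumed positive definite on $\Theta_i$. After reordering the sums, the limit proposed in [1, (14)–(16)] is

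$$Q(x)\triangleq\inf_{p}\sum_j\sum_{l\in\mathcal S_j}\frac{\gamma^l_j}{p_l}\,[I_l(x^l)^{-1}]_{jj},\qquad \gamma^l_j\triangleq\sum_{i\in\mathcal S_j}(a^l_{ij})^2+\frac12\sum_{i,k\in\mathcal S_j}(a^l_{ij}-a^l_{kj})^2, \tag{4}$$

where $p$ ranges over probability vectors on the agents.

**Lemma 1.** *We have $a^l_{ij}=(1+\mathbb 1\{i=l\})/(1+s_j)$, $\gamma^l_j=2/(1+s_j)$, and*

$$L_t=\sum_j\frac1{1+s_j}\bigg[\sum_{l\in\mathcal S_j}(e^l_j)^2+\Big(\sum_{l\in\mathcal S_j}e^l_j\Big)^2\bigg]. \tag{5}$$

*Proof.* Fix $j$ and use vectors indexed by $\mathcal S_j$. System (3) is $B\hat X=m$, where $B=(1+s_j)\mathrm{Id}-\mathbf 1\mathbf 1^T$. Its inverse is $A=(\mathrm{Id}+\mathbf 1\mathbf 1^T)/(1+s_j)$. Since $A\mathbf 1=\mathbf 1$, the vector $z=\hat X-X_j\mathbf 1$ equals $Ae$. The contribution of $j$ to (2) is

$$|z|^2+\tfrac12\textstyle\sum_{i,k}(z_i-z_k)^2=z^TBz=e^TAe.$$

By definition, $\gamma^l_j$ is the value of this form when $e$ is the $l$th unit vector. ∎

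Define the *averaged cost* $\tilde J$ as the mean of (5) when the errors $e^1,\dots,e^K$ are drawn independently, each from its own local posterior. These errors are centered, so the cross terms vanish and

$$\tilde J(t,\mu)=\sum_{i=1}^K V_i(n_i(t)),\qquad V_i(n)\triangleq\sum_{j\in\mathcal I_i}\frac{2\,v^i_j(n)}{1+s_j}. \tag{6}$$

This cost is computable from the data. If no parameter is shared, then $D_t=0$, and Remark 1 gives $\tilde J=J$ for every policy.

### B. Stopping Rule and Control Policy

Set

$$w_i(\theta)\triangleq\sum_{j\in\mathcal I_i}\frac{2\,[I_i(\theta)^{-1}]_{jj}}{1+s_j}>0.$$

By Lemma 1, the objective in (4) is $\sum_i w_i(x^i)/p_i$. The Cauchy–Schwarz inequality gives its minimum and its unique minimizer:

$$Q(x)=\Big(\sum_i\sqrt{w_i(x^i)}\Big)^2,\qquad p^*_i=\sqrt{w_i(x^i)/Q(x)}. \tag{7}$$

1) **Control Policy:** The policy $\mu^*$ of [1, (17)] minimizes the same objective with $\hat\theta^i$ in place of $x^i$. It therefore selects agent $i$ at time $t+1$ with probability

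$$p_t(i)=\frac{\sqrt{w_i(\hat\theta^i(n_i(t)))}}{\sum_k\sqrt{w_k(\hat\theta^k(n_k(t)))}}. \tag{8}$$

2) **Stopping Time:** The rule of [1] is $T^*\triangleq\inf\{t\ge1:J(t,\mu^*)\le c(t+1)\}$. We write $\tilde T$ for the same rule with $\tilde J$ in place of $J$.

## IV. PERFORMANCE ANALYSIS

The assertion of [1, Theorem 1] is

$$tJ(t,\mu^*)\to Q(x)\quad\text{in }\mathbb P_x\text{-probability}. \tag{9}$$

The regularity conditions are not listed in [1], which refers to the literature for them. We use classical conditions of the type found in [2] and [11]. Call $x$ *regular* if, for each agent $i$, the point $x^i$ is interior to $\Theta_i$ and the following hold.

- **(R1)** The prior $\pi^i$ has a finite second moment, and is positive and continuous at $x^i$.
- **(R2)** On a fixed ball about $x^i$, the function $\log f_i(Z^i_1\mid\cdot)$ is twice continuously differentiable, and the supremum of the norm of its Hessian is $\mathbb P_x$-integrable. Its gradient at $x^i$ has mean zero and covariance $I_i(x^i)$. The function $I_i$ is continuous at $x^i$.
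- **(R3)** For each $\delta>0$, $\mathbb P_x$-almost surely,
$$\limsup_{n\to\infty}\ \sup_{|\theta-x^i|\ge\delta}\frac{\ell^i_n(\theta)-\ell^i_n(x^i)}n<0.$$

For example, every $x$ is regular in a *linear Gaussian network*, meaning one with Gaussian priors, injective linear measurement maps, and nondegenerate additive Gaussian noise.

**Definition 1** ([1], [4])**.** *A pair $(\mu,T)$ is weakly asymptotically pointwise optimal for a cost $C$ if, for every competing pair $(\mu',T')$ and every $\epsilon>0$,*

$$\lim_{c\to0}\mathbb P\left(\frac{C(T,\mu)+cT}{C(T',\mu')+cT'}\le1+\epsilon\right)=1.$$

### A. The Corrected Theorem

**Theorem 1.** *Let $x$ be regular. Under $\mu^*$, $\mathbb P_x$-almost surely, $n_i(t)/t\to p^*_i$ for every $i$, and*

$$t\tilde J(t,\mu^*)\to Q(x).$$

*In particular, if no parameter is shared, then (9) holds, with almost sure convergence.*

The proof needs one fact about a single agent, whose index we drop.

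**Lemma 2.** *Assume (R1)–(R3), and let $I=I(x)$. Then, $\mathbb P_x$-almost surely,*

$$\hat\theta(n)\to x,\qquad nv_j(n)\to[I^{-1}]_{jj},\qquad \sqrt n\,e(n)=\big(I^{-1}+o(1)\big)\frac{\nabla\ell_n(x)}{\sqrt n}+o(1).$$

*Proof.* Let $H_n=-\nabla^2\ell_n/n$. For small $\delta$, the strong law gives, almost surely,

$$\limsup_n\sup_{|\theta-x|\le\delta}\|H_n(\theta)-I\|\le\mathbb E_x\sup_{|\theta-x|\le\delta}\|H_1(\theta)-H_1(x)\|. \tag{10}$$

By (R2), the right side tends to zero with $\delta$. Fix a sample path on which (10) and (R3) hold for all small rational $\delta$. Choose $\kappa>0$ and a closed ball $\mathcal B$ about $x$ on which $\pi$ is bounded and $H_n\succeq\kappa\,\mathrm{Id}$ for large $n$. By (R3), a maximizer $\hat\theta=\hat\theta(n)$ exists for large $n$ and tends to $x$. Hence $\nabla\ell_n(\hat\theta)=0$ eventually.

The posterior density of $h=\sqrt n(\theta-\hat\theta)\in\mathbb R^d$ is proportional to

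$$g_n(h)=\pi(\theta)\,e^{\ell_n(\theta)-\ell_n(\hat\theta)}.$$

By Taylor's formula and (10), $g_n(h)\to\pi(x)e^{-h^TIh/2}$ pointwise, and $g_n(h)\le Ce^{-\kappa|h|^2/2}$ when $\theta\in\mathcal B$. By (R3), for some $\eta>0$ and all large $n$,

$$\int_{\theta\notin\mathcal B}(1+|h|^2)g_n(h)\,dh\le n^{d/2}e^{-\eta n}\int\big(1+n|\theta-\hat\theta|^2\big)\pi(\theta)\,d\theta\to0.$$

Dominated convergence now shows that the posterior mean of $h$ tends to $0$ and its covariance tends to $I^{-1}$. This gives the second claim, and also $\sqrt n(m(n)-\hat\theta)\to0$. The third claim follows because (10) gives $\nabla\ell_n(x)=n(I+o(1))(\hat\theta-x)$. ∎

*Proof of Theorem 1.* The variables $\mathbb 1\{u(r+1)=i\}-p_r(i)$ are bounded martingale differences. By the strong law for such sequences, almost surely,

$$\frac{n_i(t)}t-\frac1t\sum_{r<t}p_r(i)\to0. \tag{11}$$

Fix a path on which (11) and Lemma 2 hold for all agents. Each sequence $\big(w_i(\hat\theta^i(n))\big)_{n\ge0}$ is positive and has the positive limit $w_i(x^i)$, so it is bounded away from zero and infinity. By (8), $\inf_t p_t(i)>0$, whatever the counts are.

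Now (11) forces $n_i(t)\to\infty$ for every $i$. Then (8) gives $p_t(i)\to p^*_i$, and (11) gives $n_i(t)/t\to p^*_i$. Lemma 2 also gives $nV_i(n)\to w_i(x^i)$. Therefore

$$t\tilde J(t,\mu^*)=\sum_i\frac t{n_i(t)}\cdot n_i(t)V_i(n_i(t))\to\sum_i\frac{w_i(x^i)}{p^*_i}=Q(x).\qquad∎$$

**Corollary 1.** *Let $x$ be regular. Then, $\mathbb P_x$-almost surely as $c\to0$,*

$$\tilde J(\tilde T,\mu^*)+c\tilde T\ \sim\ 2\sqrt{cQ(x)}\ \sim\ \min_{n_1,\dots,n_K\ge0}\sum_i\big(V_i(n_i)+cn_i\big). \tag{12}$$

*If almost every $x$ is regular, then $(\mu^*,\tilde T)$ satisfies Definition 1 for $\tilde J$. If, in addition, no parameter is shared, then $(\mu^*,T^*)$ satisfies it for $J$.*

*Proof.* The cost $\tilde J(t,\mu^*)$ is positive and tends to zero. So $\tilde T$ is finite, and $\tilde T\to\infty$ as $c\to0$. For small $c$,

$$\tilde J(\tilde T,\mu^*)\le c(\tilde T+1),\qquad \tilde J(\tilde T-1,\mu^*)>c\tilde T.$$

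With Theorem 1, these give $c\tilde T^2\to Q(x)$ and the first equivalence.

Fix $\epsilon\in(0,1)$, and choose $n_0$ such that $nV_i(n)\ge(1-\epsilon)^2w_i(x^i)$ for all $i$ and all $n\ge n_0$. For these $n$, the arithmetic–geometric mean inequality gives

$$V_i(n)+cn\ge2(1-\epsilon)\sqrt{c\,w_i(x^i)}.$$

For small $c$, this also holds for $n<n_0$, since $V_i(n)>0$. Summing over $i$ bounds the minimum in (12) below by $2(1-\epsilon)\sqrt{cQ(x)}$. By (6), that minimum is at most the total cost of every pair $(\mu',T')$, including $(\mu^*,\tilde T)$. The remaining claims follow. ∎

### B. The Original Cost

**Theorem 2.** *Let $x$ be regular, and use $\mu^*$ with the estimators (3). Under $\mathbb P_x$, $tL_t$ converges in distribution to a random variable with mean $Q(x)$. If some parameter is shared, then*

$$\liminf_{t\to\infty}\mathbb P_x\big(tJ(t,\mu^*)>b\big)>0\quad\text{for every }b<\infty. \tag{13}$$

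*Thus (9) holds if and only if no parameter is shared. With sharing, no other finite constant can replace $Q(x)$.*

*Proof.* The scores $G^i(n)=\nabla\ell^i_n(x^i)$ are independent centered random walks with step covariances $I_i=I_i(x^i)$. Let $k_i=\lfloor p^*_it\rfloor$. For $\epsilon,\delta>0$, Kolmogorov's inequality gives

$$\mathbb P_x\Big(\max_{|n-k_i|\le\delta t}|G^i(n)-G^i(k_i)|>\epsilon\sqrt t\Big)\le\frac{2\delta\operatorname{tr}I_i}{\epsilon^2}.$$

Since $n_i(t)/t\to p^*_i$ and $\delta$ is arbitrary, $G^i(n_i(t))-G^i(k_i)=o_P(\sqrt t)$. By Lemma 2 and the central limit theorem, the vectors $\sqrt t\,e^i$ converge jointly in distribution to independent vectors $\xi^i\sim\mathcal N(0,I_i^{-1}/p^*_i)$. By (5), $tL_t$ converges in distribution to a variable with mean $\sum_iw_i(x^i)/p^*_i=Q(x)$.

If distinct agents $i$ and $k$ observe $X_j$, then Lemma 1 gives

$$tJ(t,\mu^*)\ge tD_t\ge\frac{t\,(e^i_j-e^k_j)^2}{(1+s_j)^2}\ \Longrightarrow\ \frac{(\xi^i_j-\xi^k_j)^2}{(1+s_j)^2}.$$

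The limit is a positive multiple of a $\chi^2_1$ variable, which proves (13). ∎

With enough integrability, $Q$ is also the limit of the rescaled risk. In the next statement, $\mathbb E$ includes the prior.

**Theorem 3.** *Suppose that almost every $x$ is regular, that each $w_i$ is bounded away from zero and infinity, and that $\mathbb E|e^i(n)|^4\le C/(n+1)^2$ for all $i$ and all $n\ge0$. Then, under $\mu^*$ with the estimators (3),*

$$t\,\mathbb E[L_t\mid\mathcal X]\to Q(\mathcal X)\ \text{ in }L^1,\qquad t\,\mathbb E[J(t,\mu^*)]\to\mathbb E[Q(\mathcal X)].$$

These assumptions hold in linear Gaussian networks, where $w_i$ is constant and $e^i(n)$ is centered Gaussian with covariance $O(1/(n+1))$.

*Proof.* For $r\ge n$, we have $e^i(r)=e^i(n)-\mathbb E[e^i(n)\mid Z^i_1,\dots,Z^i_r]$. Doob's inequality therefore gives

$$\mathbb E\sup_{r\ge n}|e^i(r)|^4\le C'/(n+1)^2.$$

By (8), $p_t(i)\ge\rho$ for a constant $\rho>0$. Conditionally on $\mathcal X$ and all the potential measurements, Azuma's inequality bounds the probability of $\{n_i(t)<\rho t/2\}$ by $e^{-\rho^2t/8}$. Hence

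$$\mathbb E|e^i(n_i(t))|^4\le C'(\rho t/2)^{-2}+C'e^{-\rho^2t/8}.$$

By (5), $L_t\le\sum_i|e^i|^2$, so $R\triangleq\sup_t\mathbb E(tL_t)^2$ is finite.

Let $\Lambda$ have, given $\mathcal X=x$, the limit law in Theorem 2. Fatou's lemma gives $\mathbb E\Lambda^2\le R$. For each $b>0$, Theorem 2 and bounded convergence give

$$\mathbb E[\min(tL_t,b)\mid\mathcal X]\to\mathbb E[\min(\Lambda,b)\mid\mathcal X]\quad\text{in }L^1.$$

Removing the truncation changes each side by at most $R/b$ in $L^1$. Letting $b\to\infty$ proves the first limit. The second follows from $\mathbb E[J(t,\mu^*)]=\mathbb E[L_t]$. ∎

## V. EVALUATION IN A GAUSSIAN NETWORK

Let two agents observe one parameter $X\sim\mathcal N(0,1)$ in independent additive $\mathcal N(0,1)$ noise. Then $w_1=w_2=2/3$ and $Q=8/3$. The policy $\mu^*$ tosses a fair coin, so case 2 of Remark 1 applies.

**Proposition 1.** *In this network, under every $\mathbb P_x$,*

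$$tJ(t,\mu^*)\Longrightarrow\frac{20}9+\frac49\,\chi^2_1, \tag{14}$$

*so (9) is false. Moreover, $(\mu^*,T^*)$ does not satisfy Definition 1 for $J$.*

*Proof.* Let $W_i$ be the sum of the noise terms of agent $i$ up to time $t$. Then $v^i=1/(1+n_i)$ and $e^i=v^i(W_i-X)$. By Lemma 1,

$$\hat X^1-X=\frac{2e^1+e^2}3,\qquad D_t=\frac{(e^1-e^2)^2}9.$$

Given $(\mathcal Y^1_t,\mathcal U^t)$, the variables $X\sim\mathcal N(m^1,v^1)$ and $W_2\sim\mathcal N(0,n_2)$ are independent. The conditional means of $(e^1)^2$, $e^1e^2$, and $(e^2)^2$ are therefore

$$\frac1{1+n_1},\qquad\frac1{(1+n_1)(1+n_2)},\qquad\frac{n_2+(m^1)^2+v^1}{(1+n_2)^2}.$$

After multiplication by $t$, these tend almost surely to $2$, $0$, and $2$. So each agent's conditional error contributes $10/9+o(1)$ to $tJ$.

The process $S_t=W_1-W_2$ is a standard Gaussian random walk. Almost surely, $W_i$ and $n_i-t/2$ are $O(\sqrt{t\log t})$, so $e^1-e^2=2S_t/t+O((\log t)/t)$. Thus, almost surely,

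$$tJ(t,\mu^*)=\alpha+\beta\,\frac{S_t^2}t+o(1),\qquad(\alpha,\beta)=\Big(\frac{20}9,\frac49\Big). \tag{15}$$

This proves (14).

For the second claim, fix $M>7$ and compare $T^*$ with the fixed sample size $N=\lfloor c^{-1/2}\rfloor$ under the same policy. Let $E_N$ be the event that $|S_N|\le\sqrt N$ and $S_t\ge2M^2\sqrt N$ for all integers $t\in[1.4N,MN]$. Embed $S_t$ in a standard Brownian motion $\mathsf B$ and rescale to obtain

$$\mathbb P_x(E_N)\ge q_M\triangleq\mathbb P\Big(|\mathsf B(1)|\le1,\ \min_{[1.4,M]}\mathsf B\ge2M^2\Big)>0.$$

Stopping at time $t$ requires $tJ(t,\mu^*)\le ct(t+1)$. Since $J>0$, we have $T^*\to\infty$ as $c\to0$, so (15) applies at $T^*$. There are two ranges to exclude.

- For $t\le1.4N$, the threshold $ct(t+1)$ is at most $1.96+o(1)$, while $\alpha>2$.
- For $1.4N\le t\le MN$, the threshold is at most $M^2+o(1)$, while $\beta S_t^2/t\ge16M^3/9$ on $E_N$.

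Hence $T^*>MN$ on $E_N$, apart from an event of vanishing probability. The total cost at $T^*$ is then at least $(M-o(1))/N$. The total cost at $N$ is at most $(\alpha+\beta+1+o(1))/N$, and $\alpha+\beta+1<7$. Consequently,

$$\liminf_{c\to0}\mathbb P_x\left(\frac{J(T^*,\mu^*)+cT^*}{J(N,\mu^*)+cN}\ge\frac M7\right)\ge q_M.$$

The bound does not depend on $x$, so by Fatou's lemma it also holds under $\mathbb P$. ∎

The limit in (14) has mean $8/3=Q$, in agreement with Theorem 3. It lies below $7/3$ with probability about $0.38$, so the lower bound in [1, Lemma 1] fails as well.

**Remark 2.** One could instead read (1) as holding the number $\hat X^i_j$ fixed inside the expectation. This does not rescue (9), because (13) uses only $J\ge D_t$. In the example, this reading gives $J=v^1+v^2+(e^1-e^2)^2/3$, so (15) holds with $(\alpha,\beta)=(4,4/3)$. The proof that $T^*$ is not optimal applies unchanged.

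## VI. CONCLUSION

For regular models and local posterior means, the limit theorem of [1] holds precisely when the agents share no parameter. With sharing, their disagreement remains random on the scale $1/t$. Averaging the loss over the local posteriors removes this fluctuation and leaves one term per agent. The proposed policy then attains the proposed constant almost surely, and the corresponding stopping rule is asymptotically pointwise optimal for the averaged cost. The proof of this limit needs only a matrix inverse, Laplace's method for i.i.d. data, and the strong law.

## REFERENCES

[1] S. Sihag, J. Heydari, and A. Tajer, "Sequential estimation of distributed parameters in networks," in *Proc. Conference on Information Sciences and Systems*, 2018.

[2] P. J. Bickel and J. A. Yahav, "Asymptotically pointwise optimal procedures in sequential analysis," in *Proc. Fifth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, 1967, pp. 401–413.

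[3] V. J. Yohai, "Asymptotically optimal Bayes sequential design of experiments for estimation," *The Annals of Statistics*, vol. 1, no. 5, pp. 822–837, 1973.

[4] G. Atia and S. Aeron, "Asymptotic optimality results for controlled sequential estimation," in *Proc. 51st Annual Allerton Conference on Communication, Control, and Computing*, 2013.

[5] A. Mukherjee, A. Tajer, P.-Y. Chen, and P. Das, "Active sampling of multiple sources for sequential estimation," *arXiv:2208.05406*, 2022.

[6] X. Li and H. Zhao, "Globally-optimal greedy experiment selection for active sequential estimation," *arXiv:2402.08602*, 2024.

[7] J. Neyman, "On the two different aspects of the representative method," *Journal of the Royal Statistical Society*, vol. 97, no. 4, pp. 558–625, 1934.

[8] V. F. Melfi and C. Page, "Estimation after adaptive allocation," *Journal of Statistical Planning and Inference*, vol. 87, pp. 353–363, 2000.

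[9] V. F. Melfi, C. Page, and M. Geraldes, "An adaptive randomized design with application to estimation," *Canadian Journal of Statistics*, vol. 29, no. 1, pp. 107–116, 2001.

[10] A. Baldi Antognini and M. Zagoraiou, "On the almost sure convergence of adaptive allocation procedures," *Bernoulli*, vol. 21, 2015.

[11] P. J. Bickel and J. A. Yahav, "Some contributions to the asymptotic theory of Bayes solutions," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, vol. 11, pp. 257–276, 1969.

[12] A. M. Walker, "On the asymptotic behaviour of posterior distributions," *Journal of the Royal Statistical Society, Series B*, vol. 31, no. 1, pp. 80–88, 1969.

[13] F. J. Anscombe, "Large-sample theory of sequential estimation," *Proceedings of the Cambridge Philosophical Society*, vol. 48, pp. 600–607, 1952.
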